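# Approximate diagonalization by adversarial perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well conditioned the eigenvectors of a matrix can be made by a small perturbation. The best known guarantee, due to Banks, Kulkarni, Mukherjee and Srivastava, uses Gaussian noise: every $n\times n$ contraction is within $\delta$ of a matrix with eigenvector condition number $O(n^{3/2}/\delta)$. We choose the perturbation adversarially instead, to maximize an averaged distance from the eigenvalues to a prescribed boundary. A general lemma shows that this regularizes the resolvent like Gaussian noise of norm $\sqrt n$ times larger. We specialize the lemma in two ways. First, we improve the guarantee to $6\sqrt n/\delta$, and we prove that the factor $\sqrt n$ is optimal. Second, we obtain the bound $\exp(O(\delta^{-2}\log(2/\delta)))$, which is *independent of the dimension*. This answers a question posed by Davidson, Herrero and Salinas in 1989.

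## 1 Introduction

Every complex matrix is a limit of diagonalizable matrices, but the eigenvectors of the approximants may be nearly dependent. Davies (2007) asked how their condition number trades off against the size $\delta$ of the perturbation. Banks et al. (2021) proved a bound $c_n/\delta$ with $c_n\le 8n^{3/2}$, and Section 5 of their paper leaves several questions open. Must the best constant $c_n$ grow with $n$? If so, how fast? Is there a bound that depends on $\delta$ alone? The last question goes back to Davidson, Herrero and Salinas (1989).

We answer all three questions. The best constant is $c_n=\Theta(\sqrt n)$ (Theorems 5.1 and 5.2). A bound depending only on $\delta$ nevertheless exists (Theorem 6.3). Consequently, every quasidiagonal operator is a norm limit of algebraic block-diagonal operators. To our knowledge, the previous bounds were $1\le c_n\le 8n^{3/2}$, and no dimension-free bound was known.

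The approach resembles the analysis of classifiers by Fawzi, Fawzi and Frossard (2015). They measure robustness by the *average* distance from the data to a decision boundary, and they bound it by moving in one well-chosen direction. They also show that, for linear classifiers in dimension $d$, such a move is as effective as random noise that is $\sqrt d$ times larger. We take the eigenvalues as the data, maximize a version of their average distance to a boundary, and test the maximizer along one rank-one direction at a time. The same square-root gain appears. We borrow their contrast between adversarial and random noise, but use none of their theorems.

Earlier work on the problem relies on random perturbations. Śniady (2002) regularized spectral measures with Gaussian noise, and Jain, Sah and Sawhney (2021) treated real perturbations. Banks et al. (2023) introduced *pseudospectral shattering*, in which noise keeps the pseudospectrum away from a grid, with bounds polynomial in $n$. Our Theorem 6.1 is a dimension-free statement of this kind, with many eigenvalues allowed in each cell. Extracting bounds from an extremal determinant or product is a classical device, used for instance in Auerbach's lemma and in the complex plank theorem of Ball (2001). We also use the similarity constructed by Rota (1960).

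Two neighbouring results concern different problems. The quantitative Lin theorem of Kachkovskiy and Safarov (2016) produces normal approximants, but only for matrices with a small self-commutator. Voiculescu (1974) described the norm limits of algebraic operators on an infinite-dimensional space, where the approximants need not respect finite-dimensional blocks.

Section 2 fixes notation and Section 3 introduces a running example. Section 4 states the general lemma, which Sections 5 and 6 apply to a disc and to a grid. Section 7 lists what remains open. Two proofs are deferred to the appendix.

## 2 Problem setting

Matrices are complex and of size $n\times n$. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the smallest singular value. Area measure on $\mathbb C$ is $d^2z$, and $\log_+=\max(\log,0)$.

The eigenvector condition number of $B$ is
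$$\kappa_V(B)=\inf\{\|V\|\,\|V^{-1}\|:\ V^{-1}BV\text{ is diagonal}\},$$
with $\kappa_V(B)=\infty$ if $B$ is not diagonalizable. For $0<\delta<1$, set
$$K_n(\delta)=\sup_{\|A\|\le1}\ \inf_{\|E\|\le\delta}\kappa_V(A+E).$$

A closed set $\mathcal G\subset\mathbb C$ acts as a decision boundary: it classifies eigenvalues by the component of its complement in which they lie. The smallest perturbation that puts an eigenvalue of $B$ on $\mathcal G$ has norm
$$\Delta_{\rm adv}(B;\mathcal G)=\min_{z\in\mathcal G}s_{\min}(B-z).$$

We will control this worst-case quantity through an averaged one. For a probability measure $\mu$ on $\mathbb C$, define
$$F_\mu(B)=\int\log|\det(B-z)|\,d\mu(z)=\sum_{j=1}^n\int\log|\lambda_j(B)-z|\,d\mu(z).$$
To interpret $F_\mu$, note that $\int_{-T}^{T}(\log|\lambda-t|-\log|t|)\,dt\to\pi|\operatorname{Im}\lambda|$ as $T\to\infty$. When $\mu$ is spread along a long line, $F_\mu$ is therefore, up to normalization, the average distance from the eigenvalues to that line. This is the robustness of a linear classifier in the sense of Fawzi et al. (2015).

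| Quantity | Definition | Depends on |
|---|---|---|
| Best guaranteed conditioning | $K_n(\delta)$ | $n,\delta$ |
| Constant of Banks et al. | $c_n=\sup_\delta\delta K_n(\delta)$ | $n$ |
| Dimension-free conditioning | $K(\delta)=\sup_nK_n(\delta)$ | $\delta$ |

*Table 1: The quantities studied. The question of Davidson, Herrero and Salinas is whether $K(\delta)<\infty$.*

## 3 Running example

Let $m=n-1$, and let $e_0,\dots,e_m$ be the standard basis. Our example is the weighted shift
$$A_{\rm sh}e_0=0,\qquad A_{\rm sh}e_k=\sqrt k\,e_{k-1}\quad(1\le k\le m).$$
It is nilpotent and has norm $\sqrt m$. For $z$ in the disc $\Omega=\{|z|\le\sqrt m/4\}$, put
$$y_z=\sum_{j=0}^m\bar z^{\,j}\alpha_j\,e_{m-j},\qquad \alpha_j=\sqrt{(m-j)!/m!}.$$
A telescoping sum gives $(A_{\rm sh}-z)^*y_z=-\bar z^{\,m+1}\alpha_me_0$. The $j$ largest factors of $m!$ have geometric mean at least $(m!)^{1/m}\ge m/e$, so $\alpha_j\le(e/m)^{j/2}$. Hence, for $z\in\Omega$,
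$$|z|^j\alpha_j\le2^{-j},\qquad \|(A_{\rm sh}-z)^*y_z\|\le\tfrac14\sqrt m\,2^{-m}\le2^{-m/2}.\tag{1}$$

For an unweighted Jordan block, placing $\delta$ in the corner gives $\kappa_V\le1/\delta$. This repair fails for $A_{\rm sh}$. The eigenvalues of $A_{\rm sh}+e_me_0^*$ solve $\lambda^n=\sqrt{m!}$, and the $(k,0)$ entry of each spectral projection has modulus $|\lambda|^k/(n\sqrt{k!})$. At $k=\lfloor|\lambda|^2\rfloor$, this is exponentially large in $n$.

The example shows two things.

- **Distance to the boundary does not by itself give robustness.** All eigenvalues of $A_{\rm sh}$ are at $0$. By (1), an exponentially small perturbation moves one of them to any given point of $\Omega$.
- **Separating the eigenvalues does not by itself give good conditioning.** The corner perturbation spaces them evenly on a circle, and $\kappa_V$ remains exponential.

We will see that both difficulties disappear at a suitable *maximizer* of the averaged quantity.

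## 4 Upper limit on the resolvent

We make one assumption on the measure.

**Assumption (A).** The probability measure $\mu$ has compact support, and $w\mapsto\int\log|w-z|\,d\mu(z)$ is finite and continuous on $\mathbb C$.

This holds for normalized area on a disc and for normalized length on a finite union of segments. It implies that $\mu$ has no atoms.

**Lemma 4.1.** *Let $\mu$ satisfy (A). For every matrix $A$ and every $\sigma>0$, there is $E$ with $\|E\|\le2\sigma$ such that $B=A+E$ has distinct eigenvalues and has the following property. For all unit vectors $u,v$, the function $f(z)=v^*(B-z)^{-1}u$ satisfies*
$$\int\log_+(t|f|)\,d\mu\le\frac{t^2}{\sigma^2}\qquad(t>0),\tag{2}$$
$$\mu\{|f|\ge s\}\le\frac{6}{\sigma^2s^2}\qquad(s>0).\tag{3}$$

Appendix A.1 contains the proof. Apart from a term that keeps the eigenvalues distinct, $E$ maximizes $F_\mu(A+E)-\|E\|_F^2/\sigma^2$. The Frobenius and operator norms agree on rank-one matrices, which is why no dimension enters the conclusion.

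## 5 Optimal dependence on the dimension

We first apply Lemma 4.1 to area measure. We then compare the result with random noise and show that it is sharp.

### 5.1 Adversarial perturbations

**Theorem 5.1.** *Let $\|A\|\le1$ and $0<\delta<1$. There is $E$ with $\|E\|\le\delta$ such that $A+E$ has distinct eigenvalues, the spectral projection of each eigenvalue has norm at most $6/\delta$, and*
$$\kappa_V(A+E)\le\frac{6\sqrt n}{\delta}.$$

*Proof.* Apply Lemma 4.1 with $\sigma=\delta/2$ and $\mu$ uniform on $\{|z|\le2\}$. The eigenvalues $\lambda_j$ of $B=A+E$ lie in the interior of this disc. Let $P_j=x_jy_j^*$ be their spectral projections. For unit vectors $u,v$,
$$f(z)=\sum_j\frac{a_j}{\lambda_j-z},\qquad a_j=v^*P_ju.$$

Fix $0<\theta<1$. For small $t$, the discs $\{|z-\lambda_j|<\theta t|a_j|\}$ are disjoint and lie in the support of $\mu$. On the $j$th disc, $|f(z)|\ge\theta|a_j|/|z-\lambda_j|$. Since $\int_{|z|<r}\log(r/|z|)\,d^2z=\pi r^2/2$, inequality (2) gives
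$$\frac1{4\pi}\sum_j\frac\pi2\,\theta^2t^2|a_j|^2\le\frac{4t^2}{\delta^2}.$$
Letting $\theta\to1$, we obtain
$$\sum_j|v^*x_j|^2\,|y_j^*u|^2\le\frac{32}{\delta^2}.\tag{4}$$
In particular, $\|P_j\|\le6/\delta$.

It remains to scale the eigenvectors. For $d\in(0,\infty)^n$, let $V_d$ have columns $\sqrt{d_j}\,x_j$. Its inverse has rows $y_j^*/\sqrt{d_j}$, so
$$\|V_d\|^2+\|V_d^{-1}\|^2=\max_{C_1,C_2}\sum_j\left(d_j\,x_j^*C_1x_j+d_j^{-1}\,y_j^*C_2y_j\right),$$
where $C_1,C_2$ range over positive semidefinite matrices of trace one. The sum is continuous, convex in $d$, and affine in $(C_1,C_2)$, which ranges over a compact convex set. The minimax theorem (Sion, 1958) lets us exchange the infimum over $d$ with the maximum. By Cauchy–Schwarz,
$$\begin{aligned}\inf_d\left(\|V_d\|^2+\|V_d^{-1}\|^2\right)&=2\max_{C_1,C_2}\sum_j\sqrt{(x_j^*C_1x_j)(y_j^*C_2y_j)}\\&\le2\sqrt n\,\max_{C_1,C_2}\Big(\sum_j(x_j^*C_1x_j)(y_j^*C_2y_j)\Big)^{1/2}.\end{aligned}$$
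Diagonalizing $C_1$ and $C_2$ writes the last sum as a convex combination of sums of the form (4). It is therefore at most $32/\delta^2$. We conclude using $2\|V_d\|\|V_d^{-1}\|\le\|V_d\|^2+\|V_d^{-1}\|^2$. ∎

### 5.2 Random Gaussian noise

Suppose instead that $E$ has independent complex Gaussian entries of variance $\sigma^2$. Fix $u,v,z$, and condition on the part of $E$ orthogonal to $uv^*$. By the Sherman–Morrison formula, $1/f(z)$ is then a translate of the Gaussian variable $u^*Ev$. Hence $\mathbb P(|f(z)|\ge s)\le(\sigma s)^{-2}$.

This is a tail bound of the form (3), but the noise has norm about $2\sigma\sqrt n$. Lemma 4.1 achieves it with norm $2\sigma$, for all $u,v$ at once. Gaussian noise also cannot give dimension-free conditioning. Already for $A=0$, it produces spectral projections of norm of order $\sqrt n$ (Bourgade and Dubach, 2020).

### 5.3 Sharpness on the running example

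**Theorem 5.2.** *Let $m=n-1\ge10^4$ and $2^{-m/2}\le\delta\le(m\log m)^{-1/2}$. Every $E$ with $\|E\|\le\delta\|A_{\rm sh}\|$ satisfies*
$$\kappa_V(A_{\rm sh}+E)\ge\frac{\sqrt m}{15360\,\delta}.$$

The proof is in Appendix A.2. The approximate left null vectors $y_z$ all concentrate on a few coordinates, whereas the approximate right null vectors spread over order $n$ directions. A single perturbation must couple every such pair, so it couples most of them weakly.

Theorems 5.1 and 5.2 together give
$$c_n=\Theta(\sqrt n).$$

## 6 Bounds independent of the dimension

We now apply Lemma 4.1 to length measure on a grid.

### 6.1 Robust classification of the eigenvalues

Divide the square $[-2,2]^2\subset\mathbb C$ into $q^2$ equal cells, and let $\mathcal G_q$ be the union of their boundaries. Its length is $L=8(q+1)\le16q$.

**Theorem 6.1.** *Let $\|A\|\le1$ and $0<\sigma<1/2$. There is $E$ with $\|E\|\le2\sigma$ and*
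$$\Delta_{\rm adv}(A+E;\mathcal G_q)\ge\frac{\sigma^2}{1152\,q}.$$

*Proof.* Apply Lemma 4.1 to normalized length on $\mathcal G_q$. Let $z_0\in\mathcal G_q$ lie outside the spectrum of $B=A+E$, and put $\Gamma=\|(B-z_0)^{-1}\|$. Choose $u,v$ with $|f(z_0)|=\Gamma$.

If $|z-z_0|\le1/(3\Gamma)$, the Neumann series gives $\|(B-z)^{-1}-(B-z_0)^{-1}\|\le\Gamma/2$. Thus $|f(z)|\ge\Gamma/2$ for such $z$. Since $\|B-z_0\|\le5$, we have $1/(3\Gamma)\le2$, so $\mathcal G_q$ contains a segment of length $1/(3\Gamma)$ starting at $z_0$. By (3),
$$\frac1{3\Gamma L}\le\frac{24}{\sigma^2\Gamma^2}.$$
Hence $\Gamma\le72L/\sigma^2\le1152q/\sigma^2$. This bounds $s_{\min}(B-z_0)$ from below at all but finitely many points of $\mathcal G_q$. Continuity covers the remaining points. ∎

### 6.2 Analysis of the conditioning

A cell may contain arbitrarily many eigenvalues. We handle them with an error bound, which turns decay of the powers of a matrix into closeness to a nilpotent matrix of small order.

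**Lemma 6.2.** *Let $h>0$, and suppose that $\|T^r\|\le\Lambda(h/\sqrt2)^r$ for all integers $r\ge0$. There is an orthogonal decomposition into at most $\log_2\Lambda+2$ subspaces, and a matrix $T'$ that is strictly block upper triangular for it, such that $\|T-T'\|\le4h$.*

*Proof.* Following Rota (1960), let $S$ be the positive square root of $\sum_{r\ge0}h^{-2r}T^{*r}T^r$. Its spectrum lies in $[1,\sqrt2\Lambda]$. Moreover $T^*S^2T=h^2(S^2-I)$, so $\|STS^{-1}\|\le h$.

Let $\Pi_j$ be the spectral projection of $S$ for $[2^j,2^{j+1})$. At most $\log_2\Lambda+2$ of these projections are nonzero, and
$$\|\Pi_iT\Pi_j\|=\|\Pi_iS^{-1}(STS^{-1})S\,\Pi_j\|\le2^{j+1-i}h.$$
Put $T'=\sum_{i<j}\Pi_iT\Pi_j$. The norm of each block diagonal $\sum_j\Pi_{j+r}T\Pi_j$ is the largest norm of its blocks. Therefore $\|T-T'\|\le\sum_{r\ge0}2^{1-r}h=4h$. ∎

**Theorem 6.3.** *There is an absolute constant $C$ with the following property. For every $n$, every $n\times n$ matrix $A$ with $\|A\|\le1$, and every $0<\delta<1$, there is a matrix $Z$ with $\|Z-A\|\le\delta$ and*
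$$\kappa_V(Z)\le\exp\left(C\delta^{-2}\log(2/\delta)\right).$$
*The eigenvalues of $Z$ belong to a set of at most $C\delta^{-2}\log(2/\delta)$ points that depends only on $\delta$.*

*Proof.* Put $q=\lceil28/\delta\rceil$, and let $h=4/q$ be the side of a cell.

*i. Splitting into cells.* Theorem 6.1 with $\sigma=h$ gives $B$ such that $\|B-A\|\le2h$ and
$$\|(B-z)^{-1}\|\le1152q/h^2\qquad(z\in\mathcal G_q).$$
Since $\|B\|<2$, every eigenvalue lies in an open cell. Take a Schur form of $B$ with the eigenvalues listed cell by cell. It is block upper triangular, with one diagonal block $B_Q$ for each occupied cell $Q$.

The matrix $(B_Q-z)^{-1}$ is a diagonal block of $(B-z)^{-1}$, so it obeys the same bound. Let $z_Q$ be the centre of $Q$. Cauchy's formula on $\partial Q$ gives
$$\|(B_Q-z_Q)^r\|\le\frac{4h}{2\pi}\cdot\frac{1152q}{h^2}\Big(\frac h{\sqrt2}\Big)^r\le288q^2\Big(\frac h{\sqrt2}\Big)^r.$$

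*ii. Making the diagonal blocks scalar.* By Lemma 6.2, a change of norm at most $4h$ makes $B_Q-z_Q$ strictly block upper triangular, with at most $2\log_2q+11$ blocks.

Put $p=\lceil(2\log_2q+11)^{1/2}\rceil$, and divide each cell into $p^2$ equal subsquares. On the new diagonal blocks, replace $z_Q$ by the centres of distinct subsquares of $Q$. This is a further change of norm at most $h$.

The changes made for different cells act on orthogonal subspaces. The resulting matrix $Z$ therefore satisfies $\|Z-A\|\le7h\le\delta$.

Write $N=pq$. In our orthogonal decomposition,
$$Z=D+U,\qquad D=\sum_{i=1}^kd_i\Pi_i,$$
where $U$ is strictly block upper triangular. The $d_i$ are distinct points of a fixed $N\times N$ lattice of mesh $h'=4/N$, so $k\le N^2$. Since $\|D\|\le\|Z\|\le2$, we have $\|U\|\le4$. Also $\prod_i(Z-d_i)=0$, so $Z$ is diagonalizable.

*iii. Bounding the spectral projections.* Set $Y_l=(z-d_l)^{-1}\Pi_lU$. Since $Y_lY_{l'}=0$ unless $l<l'$,
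$$(z-Z)^{-1}=\Big(I-\sum_lY_l\Big)^{-1}(z-D)^{-1}=(I+Y_1)\cdots(I+Y_k)\,(z-D)^{-1}.$$
Let $|z-d_i|=h'/2$. For $1\le r<N$, at most $8r$ lattice points are at $\ell_\infty$-distance $rh'$ from $d_i$. Each of them is at least $rh'/2$ from $z$. Thus
$$\sum_l\frac1{|z-d_l|}\le\frac{2+16(N-1)}{h'}\le4N^2,$$
and so $\|(z-Z)^{-1}\|\le(2/h')e^{16N^2}$. Integrating over the circle shows that the spectral projection $P_i$ of $Z$ at $d_i$ has norm at most $e^{16N^2}$.

*iv. Constructing the similarity.* Let $W=(\sum_iP_i^*P_i)^{1/2}$. Since $W^2P_i=P_i^*P_i$ is Hermitian, each $WP_iW^{-1}$ is an orthogonal projection. Hence $WZW^{-1}$ is normal.

We have $\|W\|\le\sqrt k\max_i\|P_i\|$. The identity $x=\sum_iP_ix$ and Cauchy–Schwarz give $\|W^{-1}\|\le\sqrt k$. Therefore
$$\kappa_V(Z)\le ke^{16N^2}\le e^{17N^2}.$$
Finally, $N^2=O(\delta^{-2}\log(2/\delta))$. ∎

A bounded operator is *block-diagonal* if it is an orthogonal direct sum of finite matrices, and *quasidiagonal* if it is a norm limit of block-diagonal operators. It is *algebraic* if a nonzero polynomial annihilates it.

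**Corollary 6.4.** *Every quasidiagonal operator is a norm limit of block-diagonal operators that are algebraic and similar to normal operators.*

*Proof.* It suffices to treat a block-diagonal contraction. Apply Theorem 6.3 to each block with the same $\delta$. The new blocks have their spectra in one finite set. Their diagonalizing matrices can be scaled so that they and their inverses are uniformly bounded. Take direct sums. ∎

### 6.3 Illustration on the running example

For small $\delta$, apply Theorem 5.2 with the largest $m$ such that $m\log m\le\delta^{-2}$. Together with Theorem 6.3, this gives absolute constants $c,C>0$ for which
$$\frac{c}{\delta^2\sqrt{\log(2/\delta)}}\ \le\ K(\delta)\ \le\ \exp\left(C\delta^{-2}\log(2/\delta)\right).\tag{5}$$
Thus the rate $1/\delta$, valid in each fixed dimension, cannot hold uniformly in the dimension.

## 7 Discussion and perspectives

Lemma 4.1 gives the optimal constant in the bound $c_n/\delta$ when applied to a disc, and a dimension-free bound when applied to a grid. Three questions remain.

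The first is the gap in (5). Theorem 6.1 is polynomial in all its parameters, and the exponential loss occurs only in step iii of Theorem 6.3. We do not know whether $K(\delta)$ is polynomial in $1/\delta$.

The second is computational. Our perturbation maximizes a nonconcave function, and we give no efficient algorithm for finding it. The proof uses optimality only against rank-one changes, so local search is a natural candidate.

The third is whether a real matrix admits a real perturbation with the same guarantees. Our argument averages over complex phases.

## A Proofs

### A.1 Proof of Lemma 4.1

We begin with a scalar fact. Write $\mathbb E_\theta$ for the average over $\theta\in[0,2\pi]$.

**Lemma A.1.** *For all $w\in\mathbb C$ and $\theta_0\in\mathbb R$,*
$$\mathbb E_\theta\log|1+we^{i\theta}|=\log_+|w|,\qquad \mathbb E_\theta\left[(1-\cos(\theta-\theta_0))\log|1+we^{i\theta}|\right]\ge-\tfrac12.$$

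*Proof.* For $|w|\le1$, we have the $L^2$ expansion
$$\log|1+we^{i\theta}|=\operatorname{Re}\sum_{k\ge1}(-1)^{k-1}\frac{w^ke^{ik\theta}}k.$$
Its mean is zero. Its average against $\cos(\theta-\theta_0)$ has modulus at most $|w|/2$. For $|w|>1$, use $\log|1+we^{i\theta}|=\log|w|+\log|1+\bar w^{-1}e^{i\theta}|$. ∎

We now prove Lemma 4.1. The discriminant $\operatorname{disc}(B)=\prod_{i<j}(\lambda_i-\lambda_j)^2$ is a nonzero polynomial of degree $n(n-1)$ in the entries of $B$. Consider
$$J(E)=F_\mu(A+E)+\frac1{n^2}\log|\operatorname{disc}(A+E)|-\frac{\|E\|_F^2}{\sigma^2}.$$
By (A), $J$ is upper semicontinuous and not identically $-\infty$. Its first two terms grow at most logarithmically, so $J(E)\to-\infty$ as $\|E\|_F\to\infty$. Let $E$ be a maximizer and put $B=A+E$. Then $\operatorname{disc}(B)\ne0$, so the eigenvalues of $B$ are distinct.

Fix unit vectors $u,v$, and put $b=u^*Ev$. For $\omega\in\mathbb C$ and $z$ outside the spectrum of $B$,
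$$\begin{aligned}\det(B+\omega uv^*-z)&=\det(B-z)\,(1+\omega f(z)),\\ \operatorname{disc}(B+\omega uv^*)&=\operatorname{disc}(B)\prod_{l=1}^r(1+\omega\gamma_l),\\ \|E+\omega uv^*\|_F^2&=\|E\|_F^2+2\operatorname{Re}(\omega\bar b)+|\omega|^2.\end{aligned}$$
The second line factors a polynomial in $\omega$, with $r\le n^2$ and suitable $\gamma_l\in\mathbb C$. The inequality $J(E+\omega uv^*)\le J(E)$ thus reads
$$\int\log|1+\omega f|\,d\mu+\frac1{n^2}\sum_{l=1}^r\log|1+\omega\gamma_l|\le\frac{2\operatorname{Re}(\omega\bar b)+|\omega|^2}{\sigma^2}.\tag{6}$$

We average (6) over the circle $\omega=te^{i\theta}$ in two ways. Fubini's theorem applies because $\log|1+\omega f(z)|$ is bounded above, uniformly in $\theta$, by a constant minus the $\mu$-integrable function $\log|\det(B-z)|$.

First, average uniformly. By Lemma A.1, the discriminant terms become nonnegative. Dropping them gives (2). Taking $t=\sqrt e/s$ in (2) gives $\frac12\mu\{|f|\ge s\}\le e/(\sigma s)^2$, which implies (3).

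Second, write $b=|b|e^{i\theta_0}$ and average against the nonnegative weight $1-\cos(\theta-\theta_0)$. By Lemma A.1, the left side is at least $-\frac12(1+r/n^2)\ge-1$. The right side equals $(t^2-t|b|)/\sigma^2$. With $t=\sigma$, we get $|u^*Ev|\le2\sigma$. Since $u,v$ were arbitrary, $\|E\|\le2\sigma$. ∎

### A.2 Proof of Theorem 5.2

We use standard facts about the harmonic oscillator (Folland, 1989, Chapter 1). Let $a$ be the annihilation operator on $\ell^2(\mathbb N_0)$, given by $ae_k=\sqrt k\,e_{k-1}$. Its restriction to $\mathbb C^n=\operatorname{span}(e_0,\dots,e_m)$ is $A_{\rm sh}$.

For each $z\in\mathbb C$, the vectors $\psi_{k,z}=\exp(za^*-\bar za)e_k$, $k\ge0$, form an orthonormal basis. They satisfy $(a-z)^*\psi_{k,z}=\sqrt{k+1}\,\psi_{k+1,z}$. Write $[w]_k=\langle w,\psi_{k,z}\rangle$, suppressing the dependence on $z$. For $w\in\mathbb C^n$, it follows that
$$[(A_{\rm sh}-z)w]_0=[w]_1,\qquad\|(A_{\rm sh}-z)w\|^2=\sum_{k\ge1}k\,|[w]_k|^2.\tag{7}$$
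Moyal's identity states that, for fixed $w$ and $k$,
$$\int_{\mathbb C}|[w]_k|^2\,d^2z=\pi\|w\|^2.\tag{8}$$

Put $\eta=\delta\sqrt m$. Then $\|E\|\le\eta$, $\eta^2\log m\le1$ and $\eta\le1/3$. We may assume that $B=A_{\rm sh}+E$ is diagonalizable.

*i. The perturbation is weak at many points.* For $z\in\Omega$, define
$$g_0(z)=|[E^*y_z]_0|,\qquad g_1(z)=\Big(\sum_{k\ge1}\frac{|[E^*y_z]_k|^2}k\Big)^{1/2}.$$
The area of $\Omega$ is $\pi m/16$. For a fixed vector $w$, use (8) for $k\le m$ and Parseval's identity for $k>m$. This gives
$$\int_\Omega\sum_{k\ge1}\frac{|[w]_k|^2}k\,d^2z\le\pi\Big(1+\log m+\frac1{16}\Big)\|w\|^2\le2\pi(\log m)\|w\|^2.$$
By (1), $E^*y_z$ is a combination of the fixed vectors $E^*e_{m-j}$, with coefficients of modulus at most $2^{-j}$. Each of these vectors has norm at most $\eta$. The triangle inequality in $L^2(\Omega)$ yields
$$\int_\Omega g_0^2\,d^2z\le4\pi\eta^2,\qquad\int_\Omega g_1^2\,d^2z\le8\pi\eta^2\log m\le8\pi.$$

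Let $\Omega'$ consist of the points of $\Omega$ at which
$$g_0(z)\le16\delta,\qquad g_1(z)\le23/\sqrt m,\qquad\min_j|z-\lambda_j(B)|\ge1/12.$$
Each condition fails on an area of at most $\pi m/64$. For the first two this is Markov's inequality, and for the third it follows from $n\le2m$. Thus $\Omega'$ has area at least $\pi m/64$.

*ii. The resolvent is large on $\Omega'$.* Fix $z\in\Omega'$, and put $x=(B-z)^{-1}e_m$. Then $\|(A_{\rm sh}-z)x\|\le1+\eta\|x\|$, and
$$1=\langle e_m,y_z\rangle=\langle x,(A_{\rm sh}-z)^*y_z\rangle+\langle x,E^*y_z\rangle.$$
By (1), the first term has modulus at most $\delta\|x\|$. Expand the second in the basis $(\psi_{k,z})$, and apply Cauchy–Schwarz and (7) to the terms with $k\ge1$. We obtain
$$1\le\delta\|x\|+g_0(z)\|x\|+g_1(z)(1+\eta\|x\|)\le40\delta\|x\|+\tfrac12.$$
Hence $\|x\|\ge1/(80\delta)\ge\sqrt{m\log m}/80\ge3$.

By (7) again,
$$\Big(\sum_{k\ge1}|[x]_k|^2\Big)^{1/2}\le1+\eta\|x\|\le\tfrac23\|x\|,$$
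so $|[x]_0|\ge\frac23\|x\|$. Now put $x'=(B-z)^{-1}x$. The first identity in (7) gives $[x]_0=[x']_1+[Ex']_0$, and thus $|[x]_0|\le\frac43\|x'\|$. We conclude that
$$\|(B-z)^{-2}e_m\|=\|x'\|\ge\frac1{160\,\delta}\qquad(z\in\Omega').\tag{9}$$

*iii. Comparison with the condition number.* Let $V$ diagonalize $B$, and put $\beta=V^{-1}e_m$. Then
$$\|(B-z)^{-2}e_m\|^2\le\|V\|^2\sum_j\frac{|\beta_j|^2}{|\lambda_j-z|^4}.$$
Integrate over $\Omega'$, using (9) and $\int_{|z|\ge1/12}|z|^{-4}\,d^2z=144\pi$. This gives
$$\frac{\pi m}{64}\cdot\frac1{(160\,\delta)^2}\le144\pi\,\|V\|^2\|V^{-1}\|^2.$$
Therefore $\|V\|\|V^{-1}\|\ge\sqrt m/(15360\,\delta)$. ∎
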